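# POSITIVE SEMIDEFINITE REPAIR UNDOES THE SINE TRANSFORM IN HIGH DIMENSIONAL GAUSSIAN COPULA MODELS

Claude

*Autonomous unpublished manuscript*

The nonparanormal SKEPTIC estimates a latent correlation matrix by applying a sine transform to Spearman's rho or Kendall's tau. The estimate can be indefinite, and it is commonly repaired by truncating negative eigenvalues or by passing to the nearest correlation matrix. We determine what the repaired matrices estimate. When the effective rank is much larger than the sample size $n$, the nearest correlation matrix to either version of the SKEPTIC is, entry by entry, asymptotically the *untransformed Spearman matrix*. Eigenvalue truncation has a sequence of limits indexed by the integer part of $\log d/\log n$, where $d$ is the dimension. For the Kendall version, the limit is a multiple of Spearman's matrix between $d=n$ and $d=n^2$, and a multiple of Kendall's matrix between $n^2$ and $n^3$. Truncation is inconsistent for every well conditioned model once $d/n$ exceeds $(1-\sqrt{1-3/\pi})^2\approx0.62$. Both repairs can make graph recovery fail at every value of the tuning parameter.

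## 1. Introduction

We study the estimation of a $d\times d$ latent correlation matrix $\Sigma$ from $n$ observations of a Gaussian copula model. Liu, Han, Yuan, Lafferty and Wasserman (2012) estimate $\Sigma$ by a sine transform $\widehat S$ of the Spearman or Kendall matrix, which they call the nonparanormal SKEPTIC; see also Xue and Zou (2012). Its largest entrywise error is $O_P(\sqrt{\log d/n})$, and its guarantees for graph estimation all rest on this bound.

Many algorithms need a positive semidefinite input, which $\widehat S$ may not be. Section 3.1.4 of Liu et al. (2012) offers two remedies. One is projection in the entrywise maximum norm, which preserves the error bound. The other, suggested as a practical surrogate, sets the negative eigenvalues to zero. This surrogate and the nearest correlation matrix of Higham (2002) are both Frobenius projections onto convex sets containing $\Sigma$. They never increase the Frobenius error, so they appear harmless.

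In this paper we ask what these two repairs estimate entrywise. In high dimensions they do not estimate $\Sigma$. The nearest correlation matrix removes the sine correction, and it also converts Kendall's tau into Spearman's rho. Eigenvalue truncation deletes the negative Taylor coefficients of the sine up to an order determined by $\log d/\log n$. No sparsity is assumed.

In related work, Rousseeuw and Molenberghs (1993) discuss eigenvalue repairs, and Boudt, Cornelissen and Croux (2012) study the indefiniteness of transformed rank correlations numerically. Zhao, Roeder and Liu (2014) compute a smoothed maximum norm projection in order to retain the entrywise rate. Wegkamp and Zhao (2016) note that truncation pushes some diagonal entries above one. Yoon, Carroll and Gaynanova (2020) use the Frobenius projection routine `nearPD` and carry the entrywise rate over to its output; our results show that this step is not valid in general. Hansen (2026a) studies the Frobenius error of the nearest correlation matrix, and Hansen (2026b) finds the limiting smallest eigenvalue of the sine transform of a uniformly random correlation matrix. We know of no earlier result giving the entrywise limit of either repair when $d$ is large.

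Our analysis borrows two ideas. The first is the splitting of Kendall's matrix into a linear and a degenerate part (Hoeffding, 1948; Bandeira, Lodhia and Rigollet, 2017; Mania et al., 2018; Bousseyroux, Espana and Smerlak, 2025). The second is the splitting of a random kernel matrix into a low rank part and a nearly deterministic part (El Karoui, 2010; Ghorbani et al., 2021). The random matrix results just cited treat independent kernel arguments. Here the arguments are dependent, and we must control every entry of a nonsmooth function of the matrix.

Section 2 defines the estimators, and Section 3 writes them as kernel matrices. Section 4 states the results, and Section 5 discusses their scope. The longer proofs are in the appendix.

## 2. Background

2.1. *Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the trace norm, and $\|\cdot\|_1$ for the $\ell_1$ norm or its operator norm. Let $\|A\|_{\max}=\max_{j,k}|A_{jk}|$, and let $e_j$ be the coordinate vectors. For symmetric $A$, the matrices $A_+$, $A_-=(-A)_+$ and $|A|=A_++A_-$ are defined spectrally. The functions $\sin$, $\sinh$ and $\arcsin$ act entrywise, and $\circ$ is the entrywise product. We write $x\lesssim y$ for $x\le Cy$. Limits are taken as $n,d\to\infty$, and $\Sigma$ may vary with $n$.

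2.2. *The Nonparanormal* SKEPTIC. Let $Z$ be an $n\times d$ matrix with independent rows $Z^i\sim N_d(0,\Sigma)$, where $\Sigma$ is a correlation matrix. Denote its columns by $z_1,\dots,z_d$. Each column is observed through an unknown strictly increasing transformation, which preserves its ranks. Let $\widehat R$ and $\widehat T$ be the sample Spearman and Kendall matrices. Their population versions are
$$R=\tfrac6\pi\arcsin(\Sigma/2),\qquad T=\tfrac2\pi\arcsin\Sigma .$$
The two estimators are $\widehat S^\rho=2\sin(\pi\widehat R/6)$ and $\widehat S^\tau=\sin(\pi\widehat T/2)$. We write $\widehat S$ for either one.

2.3. *Two Repairs.* Eigenvalue truncation returns $\widehat S_+$. The nearest correlation matrix is $\mathcal N(\widehat S)$, where
$$\mathcal N(A)=\arg\min\{\|X-A\|_F:\ X\succeq0,\ \operatorname{diag}X=\mathbf 1\}.$$
We denote by $\mathcal M(\kappa)$ the correlation matrices with all eigenvalues in $[1/\kappa,\kappa]$, where $\kappa$ is fixed.

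## 3. The SKEPTIC as a Kernel Matrix

For $z\in\mathbb R^n$, let $u(z)$ be its rank vector, centered and scaled to unit length. Then $\widehat R_{jk}=\langle u(z_j),u(z_k)\rangle$. The next identity is classical, and the appendix includes a proof.

PROPOSITION 3.1. *There is a unit vector $w(z)$, depending only on the ranks of $z$, such that $\widehat W_{jk}=\langle w(z_j),w(z_k)\rangle$ satisfies*
$$\widehat T=\frac{2(n+1)}{3n}\widehat R+\frac{n-2}{3n}\widehat W .$$

Put $W=3T-2R$, and note that $|W_{jk}|\lesssim|\Sigma_{jk}|^3$. By Hoeffding's inequality, as in Appendices A.2 and A.3 of Liu et al. (2012), with probability at least $1-1/d$,
$$\|\widehat R-R\|_{\max}+\|\widehat T-T\|_{\max}+\|\widehat W-W\|_{\max}\le\zeta:=C\sqrt{\log d/n}.\tag{3.1}$$

Define coefficients $c_{ab}$ by
$$\sum_{a,b\ge0}c_{ab}x^ay^b=\begin{cases}2\sin(\pi x/6)&\text{for }\widehat S^\rho,\\ \sin(\pi x/3+\pi y/6)&\text{for }\widehat S^\tau.\end{cases}$$
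In both cases $\Sigma=\sum c_{ab}R^{\circ a}\circ W^{\circ b}$ and $c_{10}=\pi/3$. We call $\ell=a+2b$ the *level* of $(a,b)$.

The following heuristic explains the results. The matrix $\widehat R^{\circ a}\circ\widehat W^{\circ b}$ has trace $d$ and rank at most $n^\ell$. If $n^\ell\ll d$, it contributes a few large eigenvalues with the sign of $c_{ab}$. If $n^\ell\gg d$, it acts like its population version. For $n\ll d\ll n^2$ this suggests
$$\widehat S\approx\tfrac\pi3\widehat R-\{2\arcsin(\Sigma/2)-\Sigma\}.$$
The bias correction is the subtracted positive semidefinite matrix. It acts almost entirely on the null space of $\widehat R$, so truncation removes it.

## 4. Theoretical Properties

4.1. *The Nearest Correlation Matrix.* The first result is nonasymptotic. It involves $\Sigma$ only through the effective rank $d/\|\Sigma\|$.

THEOREM 4.1. *There are absolute constants $c,C>0$ such that, if*
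$$\delta:=\sqrt{\frac{n\|\Sigma\|}{d}}+\sqrt{\frac{\log d}{n}}\le c,$$
*then with probability at least $1-C/d$,*
$$\|\mathcal N(\widehat S^\rho)-\widehat R\|_{\max}+\|\mathcal N(\widehat S^\tau)-\widehat R\|_{\max}\le C\delta .$$

In particular, for $d\ge n^2\|\Sigma\|$ both repaired estimators converge at the rate $\sqrt{\log d/n}$, but to $R$ rather than to $\Sigma$.

REMARK 4.1. The same proof applies to the binary data $\operatorname{sign}(Z)$, with $u(z)=\operatorname{sign}(z)/\sqrt n$ and the link $\sin(\pi x/2)$. The repair then returns the uncorrected sign correlations, whose bias can be as large as $0.21$.

4.2. *Eigenvalue Truncation.* For $m\in\{1,2,\dots,\infty\}$, define
$$B_m=\sum_{a+2b>m}c_{ab}R^{\circ a}\circ W^{\circ b},\qquad \Sigma^{(m)}=\sum_{a+2b\le m}\max(c_{ab},0)\,R^{\circ a}\circ W^{\circ b}+(B_m)_+ .$$

THEOREM 4.2. *Let $\Sigma\in\mathcal M(\kappa)$. Suppose that either*

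1. *$m\ge1$ and $0<\epsilon\le1/2$ are fixed, and $n^{m+\epsilon}\le d\le n^{m+1-\epsilon}$; or*
2. *$m=\infty$ and $(\log n)^2\le\log d=o(n)$.*

*Then $\|\widehat S_+-\Sigma^{(m)}\|_{\max}\to0$ in probability.*

For $m=1,2$, the matrix $B_m$ equals $\Sigma-2\arcsin(\Sigma/2)$ or $\Sigma-\arcsin\Sigma$. Both are negative semidefinite by the Schur product theorem. This gives the following limits.

| Regime | Limit of $\widehat S^\rho_+$ | Limit of $\widehat S^\tau_+$ |
|---|---|---|
| $m=1$ | $\frac\pi3R$ | $\frac\pi3R$ |
| $m=2$ | $\frac\pi3R$ | $\frac\pi2T$ |
| $m=\infty$ | $\sin\frac{\pi R}6+\sinh\frac{\pi R}6$ | $\frac12\left(\sin\frac{\pi T}2+\sinh\frac{\pi T}2\right)$ |

The diagonal entries in the last column are about $1.05$, $1.57$ and $1.65$. Rescaling to unit diagonal does not restore consistency. In the first two rows it yields $R$ or $T$.

4.3. *The Onset of Inconsistency.* The next result places no upper bound on $d$. Let $\gamma_*=(1-\sqrt{1-3/\pi})^2\approx0.6205$.

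THEOREM 4.3. *Let $\Sigma\in\mathcal M(\kappa)$ and $\liminf d/n>\gamma_*$. There is $c>0$ such that, with probability tending to one,*
$$\|\widehat S_+-\Sigma\|_{\max}\ge d^{-1}\operatorname{tr}(\widehat S_+-\Sigma)\ge c .$$
*If $\Sigma=I$ and $d/n\to\gamma\in(0,\gamma_*]$, then $d^{-1}\operatorname{tr}(\widehat S_+-\Sigma)\to0$ in probability.*

4.4. *Graph Recovery.* Let $\Sigma_{12}=\Sigma_{23}=1/4$, $\Sigma_{13}=1/16$ and $\Sigma_{45}=\alpha$, with all other correlations zero. The graph has edges $12$, $23$ and $45$. This model has fixed edge strengths and satisfies the usual incoherence conditions.

COROLLARY 4.1. *There is an absolute constant $\alpha>0$ with the following property. Let $\widetilde S=\mathcal N(\widehat S)$ with $d/n\to\infty$ and $\log d=o(n)$, or let $\widetilde S=\widehat S_+$ in a regime of the table. With probability tending to one, no $\lambda\ge0$ makes the graphical lasso with input $\widetilde S$ return the true graph. Likewise, no common $\lambda$ makes the Meinshausen–Bühlmann procedure return all the true neighborhoods.*

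PROOF. We have $\|\widetilde S-\psi(\Sigma)\|_{\max}=o_P(1)$, where $\psi$ acts entrywise and is one of five odd power series. Each has nonnegative coefficients, at least two of which are nonzero. By the Cauchy–Schwarz inequality, $\psi(1/16)\psi(1)-\psi(1/4)^2>0$.

Suppose the graphical lasso solution $\widehat\Omega$ has the true support, and put $X=\widehat\Omega^{-1}$. The optimality conditions give $\|X-\widetilde S\|_{\max}\le\lambda$ and $|\widetilde S_{45}|=|X_{45}|+\lambda$. The missing edge $13$ gives $X_{13}X_{22}=X_{12}X_{23}$. Hence
$$|\widetilde S_{13}\widetilde S_{22}-\widetilde S_{12}\widetilde S_{23}|\lesssim\lambda\le|\widetilde S_{45}|.\tag{4.1}$$
For neighborhood selection, correctness at node 4 gives $\lambda\le|\widetilde S_{45}|$. Correctness at node 1 gives a number $\theta$ with $|\widetilde S_{12}-\theta\widetilde S_{22}|\le\lambda$ and $|\widetilde S_{13}-\theta\widetilde S_{23}|\le\lambda$. So (4.1) holds again. Its left side tends to a positive constant that does not depend on $\alpha$, while its right side tends to $\psi(\alpha)$. This is impossible for small $\alpha$. □

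## 5. Conclusions and Discussion

In high dimensions, the negative eigenvalues of the SKEPTIC carry its bias correction. The guarantees of Liu et al. (2012) for the unrepaired matrix extend to its maximum norm projection, but not to either Frobenius projection. The resulting bias is small when the limit is $R$, since $\|R-\Sigma\|_{\max}<0.019$. It is much larger for the truncated Kendall estimator beyond $d=n^2$.

We have not identified the entrywise limit of truncation in the windows around $d=n^m$, although Theorem 4.3 proves inconsistency there. Models with strong factors, for which $\|\Sigma\|$ is of order $d/n$ or larger, also remain open.

## APPENDIX A: PROOFS OF MAIN RESULTS

### A.1. Standard Inequalities

Put $q=\lceil\log d\rceil$ and $N_r(X)=(\mathbb E\operatorname{tr}|X|^r)^{1/r}$.

**(I1)** (Chen, Dafnis and Paouris, 2015.) If $p\ge\|\Sigma\|$ and $f_j\ge0$, then $\mathbb E\prod_jf_j(z_j)^{1/p}\le\prod_j(\mathbb Ef_j(z_j))^{1/p}$. Taking $f_j=e^{t\varphi_j}$ and letting $t\to0$ gives $\operatorname{Var}\sum_j\varphi_j(z_j)\le p\sum_j\operatorname{Var}\varphi_j(z_j)$ for bounded $\varphi_j$.

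**(I2)** (Chen, Gittens and Tropp, 2012.) For independent $d\times d$ matrices $X_i\succeq0$,
$$\Big(\mathbb E\big\|\textstyle\sum_i X_i\big\|^q\Big)^{1/q}\lesssim\big\|\sum_i\mathbb EX_i\big\|+q\big(\mathbb E\max_i\|X_i\|^q\big)^{1/q}.$$

**(I3)** (Noncommutative Khintchine inequality; Lust-Piquard, 1986.) For symmetric $X_i$ and independent random signs or standard Gaussians $\xi_i$, independent of the $X_i$, we have $N_{2q}(\sum\xi_iX_i)\lesssim\sqrt q\,N_q(\sum X_i^2)^{1/2}$.

**(I4)** (Pisier, 1986.) For a smooth Lipschitz matrix function $F$ and independent standard Gaussian vectors $\xi,\xi'$, we have $N_{2q}(F(\xi)-\mathbb EF(\xi))\le\frac\pi2N_{2q}(\sum_l\xi'_l\,\partial_lF(\xi))$.

**(I5)** (Kosaki's inequality; Bhatia, 1997, Chapter X.) $\||A|-|B|\|_*^2\le2\|A-B\|_*\|A+B\|_*$.

### A.2. Proof of Proposition 3.1

Write $z=(z^1,\dots,z^n)$, with ranks $r^i$. Let $s(z)=\binom n2^{-1/2}(\operatorname{sign}(z^i-z^{i'}))_{i<i'}$, so that $\widehat T$ is the Gram matrix of the unit vectors $s(z_j)$. Let $\mathcal G$ be the orthogonal projection onto vectors of the form $(v_i-v_{i'})_{i<i'}$. For the unnormalized sign vector, the normal equations give $v_i=(2r^i-n-1)/n$. Therefore
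$$\langle\mathcal Gs(z),\mathcal Gs(z')\rangle=\tfrac{2(n+1)}{3n}\langle u(z),u(z')\rangle .$$
Take $w=\sqrt{3n/(n-2)}\,(I-\mathcal G)s$. □

We also need versions of $u$ and $w$ that do not involve ranks. Let $\Phi$ be the standard Gaussian distribution function, and set
$$h(x)=\sqrt3\,(2\Phi(x)-1),\qquad g(x,y)=\sqrt3\,\{\operatorname{sign}(x-y)-2\Phi(x)+2\Phi(y)\}.$$
Under the Gaussian measure, both have mean zero in each argument and second moment one. Both are bounded by $\sqrt3$, and $g$ is antisymmetric. With $u^0=n^{-1/2}(h(z^i))_i$ and $w^0=\binom n2^{-1/2}(g(z^i,z^{i'}))_{i<i'}$, we have
$$\mathbb E[u^0\mid r]=\sqrt{\tfrac{n-1}{n+1}}\,u,\qquad(I-\mathcal G)w^0=\sqrt{\tfrac{n-2}n}\,w.\tag{A.1}$$
It follows that $\mathbb E\|u-u^0\|^2+\mathbb E\|w-w^0\|^2\lesssim1/n$.

### A.3. Proof of Theorem 4.1

The main step is deterministic.

LEMMA A.1. *Fix $1<\beta<4$. Let $A$ be symmetric, $\nu>0$, and $\nu A=\beta\Pi+E$, where $\Pi$ is an orthogonal projection. Suppose that*
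$$\|E\|\le\delta,\qquad\max_j\|Ee_j\|\le\delta\sqrt\nu,\qquad\max_j|\Pi_{jj}/\nu-1|\le\delta .$$
*If $\delta\le c_\beta$, then $\|\mathcal N(A)-\Pi/\nu\|_{\max}\le C_\beta\delta$.*

PROOF. If $Y$ is diagonal and $(A-Y)_+$ has unit diagonal, then $\mathcal N(A)=(A-Y)_+$. Indeed, $\|X-A\|_F^2$ and $\|X-(A-Y)\|_F^2$ differ by a constant on matrices $X$ with unit diagonal. We construct such a $Y$.

Let $\epsilon=C_1\delta$ with $C_1\ge1$. For $\eta\in[-\epsilon,\epsilon]^d$, put
$$D=\operatorname{diag}(\eta),\qquad H=\nu A-(\beta-1)I-D,\qquad X(\eta)=H_+/\nu .$$
With $\Delta=E-D$, we have $\|\Delta\|\le2\epsilon$ and $(H-I)\Pi=\Delta\Pi$. The spectrum of $H$ lies within $2\epsilon$ of $\{1,1-\beta\}$. Let $Q$ project onto the positive eigenspace of $H$. On the range of $I-Q$ we have $|H-I|\succeq I$, so $\|(I-Q)\Pi\|\le2\epsilon$. Hence
$$\Pi Q\Pi=\Pi+\Pi\,O(\epsilon^2)\,\Pi,\qquad\Pi(H-I)Q\Pi=\Pi\Delta\Pi+\Pi\,O(\epsilon^2)\,\Pi,\tag{A.2}$$
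with errors measured in spectral norm.

Next,
$$v_j:=\{H+(\beta-1+\eta_j)I\}e_j=\nu Ae_j=\beta\Pi e_j+O(\delta\sqrt\nu).$$
Thus $(H_+)_{jk}=v_j^Tf(H)v_k$, where $f=0$ on the negative spectrum and, for $|x-1|\le2\epsilon$,
$$f(x)=\frac{x}{(x+\beta-1+\eta_j)(x+\beta-1+\eta_k)}=\frac1{\beta^2}\Big\{1-\frac{\eta_j+\eta_k}\beta+\Big(1-\frac2\beta\Big)(x-1)\Big\}+O(\epsilon^2).$$
Using (A.2) and $\|\Pi e_j\|^2\le2\nu$, we obtain
$$X_{jk}(\eta)=\Big(1-\frac{\eta_j+\eta_k}\beta\Big)\frac{\Pi_{jk}}\nu+\Big(\frac2\beta-1\Big)\frac{(\Pi D\Pi)_{jk}}\nu+O(\delta+\epsilon^2).\tag{A.3}$$

Now $|(\Pi D\Pi)_{jj}|\le\epsilon\Pi_{jj}$, and $2/\beta>|2/\beta-1|$ because $\beta<4$. Choose $C_1$ large and then $c_\beta$ small. Then $X_{jj}(\eta)<1$ on the face $\eta_j=\epsilon$, and $X_{jj}(\eta)>1$ on the face $\eta_j=-\epsilon$. By the Poincaré–Miranda theorem, some $\eta$ has $X_{jj}(\eta)=1$ for all $j$. For this $\eta$ we have $X(\eta)=\mathcal N(A)$, and (A.3) gives the bound. □

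From here to the end of this subsection, $\delta$ is as in Theorem 4.1, $p=\|\Sigma\|$ and $\nu=(n-1)/d$. Let $U$ be the $d\times(n-1)$ matrix with rows $u(z_j)$, written in an orthonormal basis of $\mathbf 1^\perp$.

LEMMA A.2. *With probability at least $1-C/d$, we have $\|\nu U^TU-I\|\lesssim\delta$ and $\nu\|\widehat W\|\lesssim\delta^2$.*

PROOF. For a unit vector $\theta\perp\mathbf 1$, let $\xi_j=\sqrt{n-1}\langle\theta,u(z_j)\rangle$. Exchangeability gives $\mathbb E\xi_j^2=1$. By (A.1), Jensen's inequality and Hoeffding's lemma, $\xi_j$ is sub-Gaussian with an absolute constant. By (I1), for $|t|\le c$,
$$\mathbb E\exp\Big\{\frac tp\sum_j(\xi_j^2-1)\Big\}\le e^{Ct^2d/p}.$$
Chernoff's bound and a $1/4$-net of size at most $9^n$ give $\|\nu U^TU-I\|\lesssim\sqrt{np/d}$, except with probability $2e^{-n}\le2/d$.

For the second bound, let $g_{ii'}=(g(z_j^i,z_j^{i'}))_j\in\mathbb R^d$. By (A.1), $\widehat W\preceq\frac n{n-2}\binom n2^{-1}\sum_{i<i'}g_{ii'}g_{ii'}^T$. This average over pairs is the average, over sets $J$ of size $\lfloor n/2\rfloor$, of
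$$\frac1{|J^c|}\sum_{i\notin J}X_i,\qquad X_i=\frac1{|J|}\sum_{i'\in J}g_{ii'}g_{ii'}^T.$$
Given the rows in $J$, the $X_i$ are independent. Their conditional means have norm at most $3p$, by the variance bound in (I1).

For a unit vector $\theta\in\mathbb R^J$, the variable $\xi_j=\sum_{i'\in J}\theta_{i'}g(z_j^i,z_j^{i'})$ satisfies $\mathbb Ee^{c\xi_j^2}\le2$, by Hoeffding's lemma conditionally on $z_j^i$. So (I1) gives $\mathbb E\exp(c\sum_j\xi_j^2/p)\le2^{d/p}$. A net argument yields
$$\mathbb P\big(\|X_i\|>C\{d+p(n+t)\}/n\big)\le e^{-t}.$$
Since $q\le n$, we get $(\mathbb E\max_i\|X_i\|^q)^{1/q}\lesssim d/n+p$. Applying (I2) conditionally and averaging over $J$ gives $(\mathbb E\|\widehat W\|^q)^{1/q}\lesssim p+qd/n^2$. Markov's inequality finishes the proof. □

PROOF OF THEOREM 4.1. Work on the events of (3.1) and Lemma A.2. Let $\Pi=U(U^TU)^{-1}U^T$, so that $\|\Pi/\nu-\widehat R\|_{\max}\lesssim\delta$. By Proposition 3.1 and Taylor's theorem, $E=\nu\widehat S-\frac\pi3\Pi$ is a sum of three terms.

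The first is $\frac\pi3(\nu\widehat R-\Pi)$, plus $\frac\pi{3n}\nu\widehat R$ in the Kendall case. It has the form $\Pi\,O(\delta)\,\Pi$.

The second, present only in the Kendall case, is a bounded multiple of $\nu\widehat W$. Its norm is $O(\delta^2)$, and $\nu\|\widehat We_j\|\le\nu\|\widehat W\|^{1/2}\lesssim\delta\sqrt\nu$.

The third has entries $O(\nu|\Gamma_{jk}|^3)$, where $\Gamma$ is $\widehat R$ or $\widehat T$. We have $\sum_k\Gamma_{jk}^2\le\|\Gamma\|\lesssim1/\nu$ and $\sum_k\Sigma_{jk}^2\le p$. Each entry satisfies $|\Gamma_{jk}|\le2|\Sigma_{jk}|$ or $|\Gamma_{jk}|\le2\zeta$. Therefore
$$\nu\sum_k|\Gamma_{jk}|^3\lesssim\nu p+\zeta\lesssim\delta,\qquad\nu^2\sum_k\Gamma_{jk}^6\lesssim\nu^2p+\nu\zeta^4\lesssim\nu\delta^2 .$$

Each term thus has spectral norm $O(\delta)$ and column norms $O(\delta\sqrt\nu)$. Apply Lemma A.1 with $\beta=\pi/3$. □

### A.4. Proof of Theorem 4.2

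Constants may now depend on $\kappa$, and on $m$ and $\epsilon$ when these are fixed. We begin with a concentration bound for dependent columns.

LEMMA A.3. *Let $\Sigma\in\mathcal M(\kappa)$, and let $\varphi:\mathbb R^n\to\mathbb R^D$ satisfy $\|\varphi\|^2\le\omega$. Put $M=\sum_j\varphi(z_j)\varphi(z_j)^T$. With probability at least $1-d^{-2}$,*
$$\|M-\mathbb EM\|\lesssim\sqrt{q\omega\|\mathbb EM\|}+q\omega .$$

PROOF. Write $z_j=y_j+\kappa^{-1/2}\xi_j$. Here the $\xi_j$ are independent standard Gaussian vectors, independent of $Y=[y_1,\dots,y_d]$, whose rows have covariance $\Sigma-I/\kappa$. Then
$$\overline M:=\mathbb E[M\mid Y]=\sum_jF(y_j),\qquad F(y)=\mathbb E\,(\varphi\varphi^T)(y+\kappa^{-1/2}\xi).$$
Conditional symmetrization and (I3) give $N_{2q}(M-\overline M)\lesssim\sqrt{q\omega N_q(M)}$.

We have $\partial_iF=\sqrt\kappa\,\mathbb E[\xi^i\varphi\varphi^T]$, so Bessel's inequality gives $\sum_i(\partial_iF)^2\preceq\kappa\,\mathbb E(\varphi\varphi^T)^2\preceq\kappa\omega F$. Express $Y$ as a standard Gaussian matrix times $(\Sigma-I/\kappa)^{1/2}$. In those variables, the squared partial derivatives of $\overline M$ sum to at most $\kappa^2\omega\overline M$. By (I4), (I3) and Jensen's inequality, $N_{2q}(\overline M-\mathbb EM)\lesssim\sqrt{q\omega N_q(M)}$.

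Since $M$ has rank at most $d$, we have $N_q(M)\le2N_{2q}(M)$. Since $\operatorname{tr}\mathbb EM\le d\omega$, we have $N_{2q}(\mathbb EM)\le2(\|\mathbb EM\|+\omega)$. Thus $x=N_{2q}(M-\mathbb EM)$ satisfies $x^2\lesssim q\omega(x+\|\mathbb EM\|+\omega)$. Solve for $x$ and apply Markov's inequality. □

Call a symmetric function $K(z,z')$ a *rank kernel* if it depends only on the two rank vectors and is unchanged when $z$ and $z'$ are permuted together. We view kernels as integral operators on $L^2(N_n(0,I))$, and write $K[Z]=[K(z_j,z_k)]_{j,k}$.

A rank kernel has finite rank. If $f(0)=0$, then $f(K)$ is a polynomial in $K$ without constant term, so it is again a rank kernel. Permutations act transitively on rank vectors, so the diagonal of a rank kernel is constant and equals its trace. By the Cauchy–Schwarz inequality,
$$\sup_{z,z'}|K(z,z')|\le\|K\|_*.\tag{A.4}$$

Let $\varphi_{ab}=u^{\otimes a}\otimes w^{\otimes b}$ and $K_{ab}(z,z')=\langle\varphi_{ab}(z),\varphi_{ab}(z')\rangle$. This is a rank kernel of rank at most $n^{a+2b}$. By Proposition 3.1,
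$$\widehat S=K[Z],\qquad K=\sum c^n_{ab}K_{ab},$$
where $c^n_{ab}=c_{ab}$ for Spearman and $c^n_{ab}=c_{ab}(1+1/n)^a(1-2/n)^b$ for Kendall. Note that $|c^n_{ab}|\le2^{a+b}/(a!\,b!)$ and $\sum|c^n_{ab}-c_{ab}|\lesssim1/n$. Let $K_{\le m}$ be the part of this sum with level at most $m$.

LEMMA A.4. *There are maps $\varphi^0_{ab}$ with $\mathbb E\|\varphi_{ab}-\varphi^0_{ab}\|^2\le C^{a+b}/n$ whose kernels $K^0_{ab}(z,z')=\langle\varphi^0_{ab}(z),\varphi^0_{ab}(z')\rangle$ have mutually orthogonal ranges and trace at most one. If $\ell=a+2b>m$, then $\|K^0_{ab}\|\le(\ell/n)^{m+1}$.*

PROOF. Start with $(u^0)^{\otimes a}\otimes(w^0)^{\otimes b}$, and set to zero every coordinate in which a sample index is repeated. These form a fraction at most $\ell^2/n$ of the coordinates. The approximation bound follows from (A.1), telescoping, and $|h|,|g|\le\sqrt3$. The trace bound follows from $\mathbb Eh^2=\mathbb Eg^2=1$.

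Each remaining coordinate corresponds to a set of $\ell$ sample indices carrying a matching with $b$ edges. It is proportional to a product with one factor $g$ for each edge and one factor $h$ for each unmatched index. Products on different sets are orthogonal, because all factors are centered in each argument.

Consider two products on the same set with $b\ne b'$. The union of the two matchings has a component that is a path with an odd number $k$ of edges. Each endpoint of the path carries one factor $h$. This component contributes the factor $\pm\langle h,g^kh\rangle$ to the inner product, where $g$ is viewed as an integral operator. The factor vanishes because $g$ is antisymmetric. This proves orthogonality.

Finally, $K^0_{ab}=0$ if $\ell>n$. Otherwise it is an orthogonal sum of $\binom n\ell$ positive operators with equal traces, so $\|K^0_{ab}\|\le\binom n\ell^{-1}\le(\ell/n)^\ell$. □

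In particular, the Cauchy–Schwarz inequality gives
$$\|K_{ab}-K^0_{ab}\|_*\le C^{a+b}/\sqrt n.\tag{A.5}$$

LEMMA A.5. *Fix $m\ge1$ and $0<\epsilon\le1/2$. Let $\Sigma\in\mathcal M(\kappa)$ and $d\le n^{m+1-\epsilon}$. There are rank kernels $K',K''$ with $K=K_{\le m}+K'+K''$, $\|K'\|_*\lesssim1/n$ and $\operatorname{rank}K'\lesssim dn^{-\epsilon}$. With probability tending to one, $H=K''[Z]$ satisfies*
$$\|H\|\lesssim\log d,\qquad\max_j\|(H-B_m)e_j\|^2\lesssim n^{-\epsilon/2}.$$

PROOF. We treat the positive and the negative coefficients separately, and subtract the results. So let $P=\sum|c^n_{ab}|K_{ab}$, summed over levels above $m$ and coefficients of one sign. Let $\chi(\Sigma_{jk})=\sum|c_{ab}|R_{jk}^aW_{jk}^b$, summed over the same pairs. Each pair has $b\ge1$ or $a\ge3$, so $|\chi(x)|\lesssim|x|^3$. Put $\theta=n^{-\epsilon/2}$.

*Step 1: removing large eigenvalues.* By Lemma A.4, $P\preceq2P^0+2J$, where $\|P^0\|\lesssim n^{-m-1}$, $J\succeq0$ and $\operatorname{tr}J\lesssim1/n$. Here $P^0$ and $J$ are built from $\varphi^0_{ab}$ and $\varphi_{ab}-\varphi^0_{ab}$, respectively. Let $P'$ be the spectral part of $P$ above $\theta/d$, and let $P''=P-P'$.

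For large $n$ we have $\theta/d\ge4\|P^0\|$. Every eigenvalue $\lambda>\theta/d$ of $P$, with unit eigenfunction $v$, therefore satisfies $\lambda\le4\langle v,Jv\rangle$. Hence $\operatorname{tr}P'\lesssim1/n$ and $\operatorname{rank}P'\lesssim d/(n\theta)\le dn^{-\epsilon}$. A feature map for $P''$ satisfies Lemma A.3 with $\omega\lesssim1$ and $\|\mathbb EM\|\le\theta$. This gives $\|P''[Z]\|\lesssim\log d$.

*Step 2: reduction to weak correlations.* By (A.4),
$$|P''(z_j,z_k)-\chi(\Sigma_{jk})|\lesssim|\widehat R_{jk}-R_{jk}|+|\widehat W_{jk}-W_{jk}|+1/n.\tag{A.6}$$
Fix $j$, and put $s=n^{-1/4}$ and $\mathcal J=\{k:|\Sigma_{jk}|\le s\}$. At most $\kappa\sqrt n$ indices lie outside $\mathcal J$. On the event (3.1), they contribute $O(\sqrt n\,\zeta^2)=O(\theta)$ to the squared column error. Also $\sum_{k\in\mathcal J}\chi(\Sigma_{jk})^2\lesssim s^4$. It remains to show that $V_j:=\sum_{k\in\mathcal J}P''(z_j,z_k)^2\lesssim\theta$.

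*Step 3: the mean of $V_j$.* Let $\mu(x)=\mathbb EP''(z,z')^2$, where the two columns have correlation $x$. The pointwise square of $P''$ is a positive semidefinite kernel. By the Hermite expansion, $\mu$ is therefore a power series with nonnegative coefficients. Since also $\mu(-x)\ge0$, for $|x|\le s$ we have
$$\mu(x)\le\mu(x)+\mu(-x)\le2\mu(0)+2(x/s)^2\mu(s).$$
Now $\mu(0)\le\|P''\|\operatorname{tr}P''\lesssim\theta/d$. The right side of (A.6) has mean square $O(1/n)$, so $\mu(s)\lesssim s^6+1/n\lesssim1/n$. Summing over $k$ gives $\mathbb EV_j\lesssim\theta+n^{-1/2}\lesssim\theta$.

*Step 4: uniformity in $j$.* On the event (3.1), each term of $V_j$ is at most $C_2\zeta^2$. Put
$$f(z,z')=\min\{P''(z,z')^2/(C_2\zeta^2),\,1\},\qquad F=\sum_{k\in\mathcal J}f(z_j,z_k),\qquad\overline F(z_j)=\mathbb E[F\mid z_j].$$
Given $z_j$, the columns in $\mathcal J$ have a correlation matrix of norm at most $2\kappa$. By (I1) and $e^f\le1+2f$, we have $F\le2\overline F(z_j)+C\log d$, except with probability $d^{-2}$.

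The set $\{y:\overline F(y)\le2\mathbb EF\}$ has Gaussian measure at least $1/2$ and is permutation invariant. By Gaussian concentration, except with probability $d^{-2}$, it contains a point $y$ with $\|y-z_j\|\lesssim\sqrt{\log d}$. Rearrange $y$ to have the same ranks as $z_j$. This does not increase the distance, and it makes $f(y,\cdot)=f(z_j,\cdot)$.

The conditional laws of $z_k$ at $z_j$ and at $y$ are Gaussian, with a common covariance at least $I/2$. Their means differ by $O(s\sqrt{\log d})$. Under the first law, their likelihood ratio exceeds $2$ with probability at most $\exp\{-c/(s^2\log d)\}\le1/d$. Hence $\overline F(z_j)\le2\overline F(y)+1\le4\mathbb EF+1$.

On these events, $V_j=C_2\zeta^2F\lesssim\mathbb EV_j+\zeta^2\log d\lesssim\theta$. A union bound over $j$ completes the proof. □

The last two lemmas are deterministic. For symmetric $A$ and $t>0$, the matrix $G_A=(I+\mathrm iA/t)^{-1}$ is a contraction, and
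$$|A|=\frac2\pi\int_0^\infty\operatorname{Re}(I-G_A)\,dt.\tag{A.7}$$

LEMMA A.6. *Consider sequences of symmetric $d\times d$ matrices $A=L+H$ and $B$, with $\|A\|+\|L\|=O(d)$ and $\|B\|_1=O(1)$. Let $\Pi$ project onto the range of $L$. If*
$$\delta:=\max_j\big\{(1+\|H\|)\|\Pi e_j\|+\|(H-B)e_j\|\big\}=o(1/\log d),$$
*then $\||A|-|L|-|B|\|_{\max}\to0$.*

PROOF. For every vector $x$, we have $(1+\|H\|)\|\Pi x\|+\|(H-B)x\|\le\delta\|x\|_1$. Put $\mathcal D(t)=G_A-G_L-G_B+I$. By (A.7), it suffices to show that $\int_0^\infty\|\operatorname{Re}\mathcal D(t)\|_{\max}\,dt\to0$. Fix a constant $t_0\ge1+2\|B\|_1$.

For $t\ge t_0$, let $x=G_Be_j$. Then $\|x\|_1\le2$ and $x-e_j=-\mathrm iBx/t$. The vector $v=x-\Pi x+G_L\Pi e_j$ satisfies
$$v-(G_L+G_B-I)e_j=\tfrac{\mathrm i}t\,\Pi Bx,$$
$$(I+\mathrm iA/t)v-e_j=\tfrac{\mathrm i}t\{\Pi Bx+(H-B)x+H(v-x)\}.$$
Both right sides have norm $O(\delta/t)$, so $\|\mathcal D(t)e_j\|\lesssim\delta/t$. The integral over $[t_0,d^3]$ is thus $O(\delta\log d)$. The integral over $[d^3,\infty)$ is $O(1/d)$, because $\|\operatorname{Re}\mathcal D(t)\|\lesssim d^2/t^2$.

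Now fix $t<t_0$ and $\eta>0$. Choose a polynomial $f$ with $|(1+\mathrm i\lambda/t)f(\lambda)-1|\le\eta$ for $|\lambda|\le t_0$. Then $x=f(B)e_j$ has bounded $\ell_1$ norm, and
$$(I+\mathrm iA/t)(x-\Pi x)=(I+\mathrm iB/t)x+O(\delta).$$
It follows that $\|(G_A-G_B)e_j\|\le2\eta+O(\delta)$. Also $\|(G_L-I)e_j\|\le2\delta$. Thus $\|\mathcal D(t)\|_{\max}\to0$ for each fixed $t$, and bounded convergence handles $(0,t_0)$. □

LEMMA A.7. *Let $L=V\Lambda V^T$, where $\Lambda$ is diagonal and invertible and $V$ has rows $v_j^T$. If $\Delta=V^TV/d-I$ has norm at most $1/2$, then*
$$\big\||L|-V|\Lambda|V^T\big\|_{\max}\le2\|\Delta\|\max_jv_j^T|\Lambda|v_j .$$

PROOF. Let $J_s=(I-\mathrm is\Lambda^{-1})^{-1}$, a diagonal contraction. By (A.7), Woodbury's identity and the substitution $s=t/d$,
$$|L|=\frac2\pi\int_0^\infty\operatorname{Re}\{V(J_s^{-1}+\Delta)^{-1}V^T\}\,ds .$$
We have $(J_s^{-1}+\Delta)^{-1}=J_s-J_s\Delta(I+J_s\Delta)^{-1}J_s$. Moreover $\operatorname{Re}J_s=J_s^*J_s$, and $\frac2\pi\int_0^\infty J_s^*J_s\,ds=|\Lambda|$. The first term therefore gives $V|\Lambda|V^T$. The $(j,k)$ entry of the remainder is at most $2\|\Delta\|\frac2\pi\int_0^\infty\|J_sv_j\|\|J_sv_k\|\,ds$ in absolute value. Apply the Cauchy–Schwarz inequality. □

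PROOF OF THEOREM 4.2. Suppose first that $m$ is finite. In the notation of Lemma A.5, let $K_L=K_{\le m}+K'$ and $L=K_L[Z]$, so that $\widehat S=L+H$. The rank of $K_L$ is $D\lesssim dn^{-\epsilon}$, and $\|K_L\|_*\lesssim1$.

Let $v(z)\in\mathbb R^D$ list orthonormal eigenfunctions of $K_L$ for its nonzero eigenvalues $\Lambda$. The projection onto their span is a rank kernel, so $\|v(z)\|^2=D$. Let $V$ have rows $v(z_j)^T$, so that $L=V\Lambda V^T$. By Lemma A.3, with probability tending to one,
$$\|V^TV/d-I\|\lesssim\sqrt{D\log d/d}=o(1).$$
Consequently $\max_j\|\Pi e_j\|^2\le2D/d$, where $\Pi$ projects onto the range of $L$. Lemmas A.5, A.6 and A.7 now give
$$\big\||\widehat S|-|K_L|[Z]-|B_m|\big\|_{\max}=o_P(1).$$

By (A.5), $K_L$ is within $o(1)$ of $\sum_{\ell\le m}c_{ab}K^0_{ab}$ in trace norm. By orthogonality, the latter operator has absolute value $\sum_{\ell\le m}|c_{ab}|K^0_{ab}$. Using (I5), and then (A.5) again, we get
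$$\Big\||K_L|-\sum_{\ell\le m}|c_{ab}|K_{ab}\Big\|_*\to0 .$$
This difference is a rank kernel, so it tends to zero uniformly by (A.4). Together with (3.1), this shows that
$$\Big\||\widehat S|-\sum_{\ell\le m}|c_{ab}|R^{\circ a}\circ W^{\circ b}-|B_m|\Big\|_{\max}=o_P(1).$$
The result follows from $\widehat S_+=(\widehat S+|\widehat S|)/2$ and $\|\widehat S-\Sigma\|_{\max}=o_P(1)$.

In the second regime, let $m'=\lfloor\log d/(2\log n)\rfloor$ and $\eta=e^{-m'}$. Since $m'\ge\frac12\sqrt{\log d}-1$, the number $\eta$ tends to zero faster than every power of $1/\log d$. The coefficients of level above $m'$ have absolute sum $O(\eta)$.

Split the two kernels $P$ as in Step 1 of Lemma A.5, now using levels above $m'$ and the threshold $\sqrt\eta/d$. Then $\|K'\|_*\lesssim\eta$ and $\operatorname{rank}K'\lesssim\sqrt\eta\,d$. Lemma A.3 gives $\|H\|\lesssim\sqrt\eta+\eta\log d$ with probability tending to one. Also $\operatorname{rank}K_{\le m'}\le(m'+1)^2\sqrt d$. The preceding argument therefore applies with $K_L=K_{\le m'}+K'$ and $B=0$. Its trace norm bounds are uniform in $m'$, because $\sum C^{a+b}|c_{ab}|<\infty$. □

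### A.5. Proof of Theorem 4.3

The following inequality is why one threshold serves for all $\Sigma$.

LEMMA A.8. *For every positive definite correlation matrix $\Sigma$, we have $\operatorname{tr}(\Sigma R^{-1})\le d$.*

PROOF. Write $\arcsin(y)/y=\sum_ka_ky^{2k}$. The ratios $a_{k+1}/a_k=(2k+1)^2/\{(2k+2)(2k+3)\}$ increase. Kaluza (1928) proved that the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the constant term. With the Schur product theorem, this gives
$$\Sigma=R\circ\big(\tfrac\pi3\mathbf 1\mathbf 1^T-N\big),\qquad N\succeq0,$$
and the second factor has unit diagonal. The matrix $F=R\circ R^{-1}-I$ satisfies $F\mathbf 1=0$. It is positive semidefinite by Fiedler's inequality (Horn and Johnson, 2013, Section 7.7). Hence $\operatorname{tr}(\Sigma R^{-1})=d-\operatorname{tr}(NF)\le d$. □

PROOF OF THEOREM 4.3. We have $\operatorname{tr}(\widehat S_+-\Sigma)=\operatorname{tr}\widehat S_-$, and
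$$\operatorname{tr}A_-=\max\{-\operatorname{tr}(QA):0\preceq Q\preceq I\}.\tag{A.8}$$

First suppose that $d/n\to\gamma\in(0,1)$. Let $\widehat R^0=n^{-1}\sum_ih(Z^i)h(Z^i)^T$, which is the Gram matrix of the vectors $u^0(z_j)$. By (A.1), $\mathbb E\|\widehat R-\widehat R^0\|_*\lesssim d/\sqrt n$. Lemma A.5 with $m=1$, together with (A.4) and $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$, then gives
$$\big\|\widehat S-\Sigma-\tfrac\pi3(\widehat R^0-R)\big\|_*=o_P(d).\tag{A.9}$$

Since $R\succeq3\Sigma/\pi$, the vectors $x_i=R^{-1/2}h(Z^i)$ are isotropic, $O(1)$-Lipschitz images of independent standard Gaussian vectors. The Gaussian Poincaré inequality gives $\operatorname{Var}(x_i^TAx_i)\lesssim\|A\|_F^2$. Under this condition, Bai and Zhou (2008) show that the spectral distribution of $X=n^{-1}\sum_ix_ix_i^T$ converges to the Marchenko–Pastur law $\mu_\gamma$. Its lower edge is $(1-\sqrt\gamma)^2$.

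We need a weighted form of this fact. Let $M\succeq0$ be deterministic with bounded norm. For $\operatorname{Im}\xi>0$, put $G=(X-\xi I)^{-1}$, and define $G_i$ by omitting $x_i$. The Sherman–Morrison formula, the variance bound and the rank one bound $|\operatorname{tr}M(G-G_i)|=O(1)$ give
$$\operatorname{tr}M+\xi\operatorname{tr}(MG)=\sum_i\frac{x_i^TG_iMx_i/n}{1+x_i^TG_ix_i/n}=\frac{\operatorname{tr}(MG)}{1+\operatorname{tr}G/n}+o_P(d).$$
The number $(1+\operatorname{tr}G/n)^{-1}-\xi$ has modulus at least $\operatorname{Im}\xi$. Comparing with the case $M=I$, we get $\operatorname{tr}(MG)=d^{-1}\operatorname{tr}M\operatorname{tr}G+o_P(d)$. Hence, for bounded continuous $f$ on $[0,\infty)$,
$$d^{-1}\operatorname{tr}\{Mf(X)\}=d^{-1}\operatorname{tr}M\int f\,d\mu_\gamma+o_P(1).$$

Take $f(x)=\max(1-3/\pi-x,0)$, $M=R^{-1/2}\Sigma R^{-1/2}$ and $Q=R^{-1/2}f(X)R^{-1/2}$. Then $0\preceq Q\preceq CI$. By (A.9) and Lemma A.8,
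$$\frac{\operatorname{tr}(Q\widehat S)}d=\int f(x)\Big\{\frac{\operatorname{tr}M}d+\frac\pi3(x-1)\Big\}d\mu_\gamma+o_P(1)\le-\frac\pi3\int f^2\,d\mu_\gamma+o_P(1).$$
The last integral is positive exactly when $\gamma>\gamma_*$. By (A.8), the lower bound holds for $\gamma\in(\gamma_*,1)$, with $c$ depending only on $\gamma$ and $\kappa$. Since the sequence $\Sigma$ was arbitrary, the failure probability tends to zero uniformly over $\mathcal M(\kappa)$.

For general $d$, choose $\gamma\in(\gamma_*,1)$ below $\liminf d/n$. Cover at least half of the indices by disjoint blocks of size $\lfloor\gamma n\rfloor$. The corresponding submatrices of $\Sigma$ lie in $\mathcal M(\kappa)$. By Markov's inequality, with probability tending to one, at least half of the blocks satisfy the lower bound just proved. Taking $Q$ block diagonal in (A.8) proves the first assertion.

If $\Sigma=I$ and $d/n\to\gamma\in(0,\gamma_*]$, then (A.9) gives $d^{-1}\operatorname{tr}\widehat S_-\to\frac\pi3\int f\,d\mu_\gamma=0$ in probability. □
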